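# Optimal Sample Complexity for Learning from Sets of Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning when each input has at most $\ell$ correct labels, a training example reveals all of them, and any one is accepted at test time. Learnability in this model was recently characterized by the packed dimension $p$, with a sample bound that exceeds the single-label rate by two logarithmic factors. We show that exactly one factor is needed. A boosting algorithm learns from $O_\ell\big(((p+1)\log(3/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples. Conversely, on classes built from tournaments, with only two correct labels per input, every learner needs this many. The logarithm-free rate of binary and multiclass learning is therefore lost once a second answer is allowed. We also prove that the rate $1/\epsilon$ returns when the label space is finite.

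## 1. INTRODUCTION

Many prediction tasks have *multiple correct answers*. A theorem has several proofs, a specification is met by several programs, and the learner succeeds if it produces any one of them. Raman et al. (2024) and Pour et al. (2026) study such tasks online, and Joshi et al. (2026) study them when training reveals a single answer. We consider the PAC model with *full-set feedback*, where each training input comes with its whole set of correct labels.

With one correct label, the *sample complexity* of realizable learning is settled. It is $\Theta((d+\log(1/\delta))/\epsilon)$, where $d$ is the VC dimension for binary labels (Hanneke, 2016) and the DS dimension in general. The general case follows from the proof by Pabbaraju (2026) of a conjecture of Daniely and Shalev-Shwartz (2014). An extra factor $\log(1/\epsilon)$ can be forced on restricted algorithms, such as proper learners (Bousquet et al., 2020), but an unrestricted learner always avoids it.

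For at most $\ell$ correct labels, Hanneke, Mansouri, Pour, Shaeiri and Wang (2026) proved that a class is learnable exactly when its *packed dimension* $p$ is finite. Their sample bound has two extra logarithmic factors for countable label spaces and one for finite label spaces. This leaves the optimal sample complexity open, and the single-label case suggests that all of these factors should be removable.

In this paper, we determine the optimal rate for countable label spaces and find that one factor $\log(1/\epsilon)$ is unavoidable. The lower bound holds for every learner, already for $\ell=2$, and a single class witnesses it at all small $\epsilon$. Table 1 summarizes the results.

**Table 1: Sample complexity for fixed $\ell\ge2$.** Here $B=p+1+\log(2/\delta)$, and $d_N$ is the generalized Natarajan dimension. The $\Theta$ bound is the worst case over classes of packed dimension at most $p$, for $p$ above a constant and small $\epsilon,\delta$.

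| label space | Hanneke et al. (2026) | this paper |
|---|---|---|
| countable | $O\big(\frac B\epsilon\log^2\frac B\epsilon\big)$ | $\Theta\big(\frac1\epsilon(p\log\frac1\epsilon+\log\frac1\delta)\big)$ |
| $k$ labels | $O\big(\frac1\epsilon(d_N\log\frac{(d_N+1)(k+1)}{\epsilon}+\log\frac2\delta)\big)$ | $O\big(\frac1\epsilon((p+1)\log k+\log\frac1\delta)\big)$ |

Our upper bound uses *boosting by filtering* (Freund, 1995) with the logistic weights of Bradley and Schapire (2007). The analysis telescopes a potential and charges an excess loss to each weak learner, as Beygelzimer et al. (2015) do for binary votes and Jung and Tewari (2018) do for distribution-valued votes. The confidence term comes from the forward and backward martingale argument of Aden-Ali et al. (2023). The main new ingredient is the construction behind the lower bound.

We first relate the packed dimension to a weak learning condition (Section 2). We then boost the resulting weak learner (Section 3.1), prove the matching lower bound (Section 3.2), and treat finite label spaces (Section 3.3).

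## 2. PRELIMINARIES

The input space $\mathcal X$ and the label space $\mathcal Y$ are countable. A *hypothesis* $h$ assigns to each input in its domain a nonempty set $h(x)\subseteq\mathcal Y$ of size at most $\ell$. It is *total* if its domain is $\mathcal X$. Given a class $\mathcal H$, an adversary chooses a target $h^*\in\mathcal H$ and a distribution $P$ on its domain. The learner, which may be randomized, receives independent examples $(x,h^*(x))$ with $x\sim P$ and outputs $f:\mathcal X\to\mathcal Y$. Its error is
$$\operatorname{err}(f):=\mathbb P_{x\sim P}\big(f(x)\notin h^*(x)\big).$$
We write $m_{\mathcal H}(\epsilon,\delta)$ for the least sample size at which some learner achieves $\operatorname{err}(f)\le\epsilon$ with probability at least $1-\delta$, for all $h^*$ and $P$.

Throughout, $[n]:=\{1,\dots,n\}$, and we fix
$$\theta:=\frac1{\ell+1},\qquad \gamma\in(0,\theta),\qquad \eta:=\frac{\theta-\gamma}{5}.$$
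Taking $\gamma=\theta/2$ makes every constant below depend on $\ell$ alone.

### 2.1. Packed Dimension

A *pattern* on distinct inputs $x_1,\dots,x_n$ is a tuple $(h(x_1),\dots,h(x_n))$ with $h\in\mathcal H$. A *list* $\Lambda$ is a finite nonempty sequence of such patterns, with repetitions allowed. A *conflict block* at $x_i$ consists of at most $\ell+1$ entries of $\Lambda$ that agree on all other inputs and have no common label at $x_i$. Let $c_i(\Lambda)$ be the largest fraction of entries that can be covered by disjoint conflict blocks at $x_i$.

**Definition 1 (Packed Dimension; Hanneke et al., 2026).** *The packed dimension $p$ of $\mathcal H$ is the largest $n$ for which some list on $n$ distinct inputs has $c_i(\Lambda)\ge\gamma$ for every $i\in[n]$.*

The block size comes from a *Helly property*: if sets of size at most $\ell$ have no common label, then at most $\ell+1$ of them already have none. To see this, take one of the sets and, for each of its labels, a set that misses that label.

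### 2.2. Weak Learners

A *weak learner* $W$ maps a finite multiset $Z$ of examples and an input $x$ to a distribution $W(Z,x)$ on $\mathcal Y$. We write $\pi[A]$ for the mass that a distribution $\pi$ gives to a set $A$. A sequence of examples is *realizable* if one hypothesis labels all of it.

**Definition 2 (WLC).** *For $\beta,S\ge0$, a weak learner satisfies $\mathrm{WLC}(\beta,S)$ if every realizable sequence $(x_1,A_1),\dots,(x_n,A_n)$ obeys*
$$\sum_{i=1}^n\big(1-W(Z_{-i},x_i)[A_i]\big)\le\beta n+S,\tag{1}$$
*where $Z_{-i}$ is the multiset of all examples except the $i$-th.*

It suffices to construct $W$ and verify (1) for distinct inputs. We then extend $W$ by deleting repetitions from $Z$ and answering with a revealed label whenever $x$ occurs in $Z$. Repeated inputs cost nothing, and the other inputs cost what they do in the sequence without repetitions.

The next lemma links the two definitions. Hanneke et al. (2026) also derive a weak learner from the packed dimension. We need the additive form below, which we prove in Appendix A.

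**Lemma 3.**

*(a) Suppose $\sum_i c_i(\Lambda)\le\beta n+S$ for every $n$ and every list on $n$ inputs. Then some $W$ satisfies $\mathrm{WLC}(\beta,S)$, and $W(Z,\cdot)$ depends only on the set of distinct examples in $Z$.*

*(b) If some $W$ satisfies $\mathrm{WLC}(\beta,S)$, then $\sum_i c_i(\Lambda)\le(\ell+1)(\beta n+S)$ for every list on $n$ inputs.*

*(c) If $p<\infty$, the assumption of (a) holds with $(\beta,S)=(\gamma,p)$.*

## 3. SAMPLE COMPLEXITY BOUNDS

### 3.1. Optimal Algorithm

Assume that $W$ satisfies $\mathrm{WLC}(\gamma,S)$. For a map $g$ from inputs to distributions on labels, let
$$L(g,x):=1-g(x)[h^*(x)].$$
The booster builds $N$ such maps $g_1,\dots,g_N$ and predicts a label with the largest total vote.

Correct votes may be split among $\ell$ labels, so a majority of correct votes is not enough. However, if the winning label is wrong, then each correct label receives at most the total wrong vote $\sum_iL(g_i,x)$. Since all votes sum to $N$,
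$$f(x)\notin h^*(x)\quad\Longrightarrow\quad\sum_{i=1}^NL(g_i,x)\ge\theta N.\tag{2}$$

**Potential.** We use the logistic potential $\phi(s):=\ln(1+e^s)$. The state of an input after $i$ rounds, and its weight in round $i$, are
$$s_i(x):=-\eta^2N+\eta\sum_{j=1}^i\big(L(g_j,x)-\gamma-3\eta\big),\qquad w_i(x):=\frac1{1+e^{-s_{i-1}(x)}}.$$
The booster can compute $w_i(x)$ on a training example because $h^*(x)$ is revealed.

**Algorithm Details.** Every round draws the same number of fresh examples, however few of them pass the filter. The weights therefore never need to be normalized.

> **Algorithm 1: SetBoost** (parameters $N$ and $b$)
>
> 1. For $i=1,\dots,N$:
>    - Draw $2b$ fresh examples. Accept the $t$-th independently with probability $w_i(x_t)$.
>    - Let $Z_t$ be the multiset of accepted examples among the first $t$ of this round.
>    - Set $g_i:=\frac1b\sum_{t=b+1}^{2b}W(Z_{t-1},\cdot)$.
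> 2. Output $f(x)\in\arg\max_y\sum_{i=1}^Ng_i(x)[\{y\}]$.

We begin with a single round.

**Lemma 4.** *Let $\xi_i:=\mathbb E_{x\sim P}\big[w_i(x)(L(g_i,x)-\gamma-2\eta)\big]$. Conditionally on the earlier rounds,*
$$\mathbb E\,e^{\eta b\xi_i/2}\le e^{\eta S/2}.$$

*Proof.* Condition on the earlier rounds, and let $a_t\in\{0,1\}$ indicate acceptance. The pairs $(x_t,a_t)$ are i.i.d. For $b<t\le2b$, define
$$L_t(x):=L(W(Z_{t-1},\cdot),x),\qquad Y_t:=\eta a_t\big(L_t(x_t)-\gamma-\eta\big),$$
$$D_t:=\eta\,\mathbb E_{x\sim P}\big[w_i(x)(L_t(x)-\gamma-2\eta)\big].$$
By linearity, $\sum_tD_t=\eta b\xi_i$. Since $Y_t^2\le\eta^2a_t$ and $e^u\le1+u+u^2$ for $|u|\le1$,
$$e^{Y_t}\le1+\eta a_t\big(L_t(x_t)-\gamma\big),\qquad e^{-Y_t}\le1-\eta a_t\big(L_t(x_t)-\gamma-2\eta\big).\tag{3}$$

Given the first $t-1$ pairs, $D_t$ is fixed, and the second inequality bounds the mean of $e^{-Y_t}$ by $1-D_t\le e^{-D_t}$. Hence
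$$\mathbb E\,e^{\sum_t(D_t-Y_t)}\le1.\tag{4}$$

For the backward direction, let $\mathcal G_t$ be generated by the multiset of the first $t$ pairs and by the later pairs in order. Every $Y_u$ with $u>t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the $t$-th pair is a uniform element of the multiset. Applying (1) to $Z_t$ and using the first inequality in (3), we get
$$\mathbb E[e^{Y_t}\mid\mathcal G_t]\le1+\eta S/t.$$
Conditioning successively on $\mathcal G_{b+1},\dots,\mathcal G_{2b}$ gives
$$\mathbb E\,e^{\sum_tY_t}\le\prod_{t=b+1}^{2b}(1+\eta S/t)\le e^{\eta S}.\tag{5}$$
The lemma follows from (4), (5) and the Cauchy–Schwarz inequality. ∎

**Theorem 5 (SetBoost, Error Bound).** *Suppose $\eta^2N\ge1$, and let $m=2bN$ be the total sample size. With probability at least $1-\delta$,*
$$\operatorname{err}(f)\le e^{-\eta^2N}+\frac{2SN}{\eta m}+\frac{4\ln(1/\delta)}{\eta^2m}.\tag{6}$$

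*Proof.* Let $\Phi_i:=\mathbb E_{x\sim P}\,\phi(s_i(x))$. As in Jung and Tewari (2018), we use the inequality
$$\phi(s+u)-\phi(s)=\ln\Big(1+\frac{e^u-1}{1+e^{-s}}\Big)\le\frac{e^u-1}{1+e^{-s}}.$$
For $u=\eta(L(g_i,x)-\gamma-3\eta)$, we have $e^u-1\le u+\eta^2=\eta(L(g_i,x)-\gamma-2\eta)$. Averaging over $x$ gives $\Phi_i-\Phi_{i-1}\le\eta\xi_i$. Lemma 4, applied round by round, then yields
$$\mathbb E\,e^{b(\Phi_N-\Phi_0)/2}\le e^{\eta SN/2}.$$
Since $\Phi_0\le e^{-\eta^2N}$, Markov's inequality shows that with probability at least $1-\delta$,
$$\Phi_N\le e^{-\eta^2N}+\frac{\eta SN+2\ln(1/\delta)}b.$$

If $f$ errs at $x$, then (2) and $\theta=\gamma+5\eta$ give $s_N(x)\ge\eta^2N$, so $\phi(s_N(x))\ge\eta^2N$. Thus $\operatorname{err}(f)\le\Phi_N/(\eta^2N)$. Substituting $b=m/(2N)$ proves (6). ∎

**Corollary 6 (Sample Complexity).** *Every class of finite packed dimension $p$ satisfies, for all $\epsilon,\delta\in(0,1)$,*
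$$m_{\mathcal H}(\epsilon,\delta)=O\Big(\frac{(p+1)\ln(3/\epsilon)}{\eta^3\epsilon}+\frac{\ln(1/\delta)}{\eta^2\epsilon}\Big).$$

*Proof.* By Lemma 3, we may take $S=p$. Set $N=\lceil\eta^{-2}\ln(3/\epsilon)\rceil$, and let $m$ be the least positive multiple of $2N$ for which each of the last two terms in (6) is at most $\epsilon/3$. ∎

### 3.2. Matching Lower Bound

In our construction, one correct label is a bit and the other is a *tag*. The tag is almost impossible to guess, so it does not help as an answer. It does carry information about other inputs, and so acts as privileged training information in the sense of Vapnik and Vashist (2009). We make this information just strong enough for the class to be learnable.

**The Class.** A *marked tournament* is a directed graph on $\mathbb N=\{1,2,\dots\}$, without loops and with finite out-neighborhoods, together with a finite set $M$ of *marked* vertices, such that:

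- there is no arc between two marked vertices;
- every other pair of distinct vertices is joined by exactly one arc.

For $d\ge1$, the class $\mathcal H_d$ has input space $[d]\times\mathbb N$. A hypothesis is specified by a marked tournament for each *copy* $j\in[d]$ and an arbitrary function $\nu:[d]\times\mathbb N\to\mathbb N$. Writing $M_j$ and $\operatorname{out}_j$ for the marked set and the out-neighborhoods in copy $j$, we set
$$h(j,v):=\Big\{\,\mathbb 1(v\in M_j),\ \big(\operatorname{out}_j(v),\nu(j,v)\big)\Big\}.$$
Every hypothesis is total, every input has exactly two correct labels, and the label space is countable.

**Theorem 7 (Lower Bound).** *Let $\ell\ge2$ and $r:=\lceil2(\ell+1)/\gamma\rceil$. There are absolute constants $c,\epsilon_0>0$ such that, for every $d\ge1$, the class $\mathcal H_d$ has packed dimension at most $2r^2d$ and*
$$m_{\mathcal H_d}(\epsilon,\delta)\ge c\,\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\qquad\text{for all }\epsilon\le\epsilon_0,\ \delta\le\tfrac14.$$

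Taking $d=\lfloor p/(2r^2)\rfloor$ shows that Corollary 6 is optimal for every $p\ge2r^2$, up to a factor depending only on $\ell$ and $\gamma$.

The idea is as follows. A marked vertex certifies that its out-neighbors are unmarked. The unmarked vertices that escape all such certificates form a tournament, and their arcs expose one another. This makes the class learnable. In a random tournament on $n$ vertices, however, each marked example only halves the set of candidates, so on the order of $\log n$ marked vertices can stay hidden.

*Proof.* **Step 1: the packed dimension.** We construct a weak learner satisfying $\mathrm{WLC}(1/r,\,2rd)$. It treats the copies separately, so fix one copy. Given a test vertex $v$, call a training vertex $u$ a *witness against $v$* if $u$ is unmarked, points to every marked training vertex, and does not point to $v$. The learner predicts $0$ if a marked training vertex points to $v$, or if there are at least $r$ witnesses against $v$. Otherwise it predicts $1$. This rule uses only the bits and tags of the training vertices.

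Let $U$ be a finite set of vertices in this copy. We count the errors when each $v\in U$ is predicted from $U\setminus\{v\}$.

Suppose $v$ is marked. No marked vertex points to it, so an error requires $r$ witnesses. Each witness points to every marked vertex of $U$ except $v$. Different marked vertices therefore have disjoint sets of witnesses, and at most $|U|/r$ of them are misclassified.

Suppose $v$ is unmarked. Let $T$ be the set of unmarked vertices of $U$ that point to every marked vertex of $U$. If $v$ is misclassified, no marked vertex of $U$ points to it, and hence $v\in T$. Since $T$ induces a tournament, the witnesses against $v$ are exactly its out-neighbors in $T$. There are at most $r-1$ of them. If $e$ unmarked vertices are misclassified, counting the arcs among them gives $\binom e2\le e(r-1)$. Thus $e\le2r-1$.

Summing over the copies, the learner makes at most $n/r+2rd$ errors on $n$ distinct inputs. If a list on $n$ inputs has $c_i\ge\gamma$ for every $i$, then Lemma 3(b) gives
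$$\frac{2n}r\le\frac{\gamma n}{\ell+1}\le\frac nr+2rd.$$
Hence $n\le2r^2d$.

**Step 2: a random target.** Let $n$ exceed a sufficiently large absolute constant, and set $q:=\lfloor\frac12\log_2n\rfloor$. Let $P$ be uniform on $[d]\times[n]$. Independently in each copy, draw the target as follows:

- $M_j$ is a uniform $q$-element subset of $[n]$;
- every pair in $[n]$ not contained in $M_j$ is oriented by an independent fair coin;
- every vertex $v>n$ points to all smaller vertices;
- the values $\nu(j,v)$ are independent and uniform on $[n]$ for $v\le n$, and equal $1$ otherwise.

Consider any learner that uses $m\le dn/8$ examples. Condition on the sampled inputs and on the learner's randomness, both of which are independent of the target. Call a copy *light* if at most $n/2$ of its vertices are sampled. At least $3d/4$ copies are light.

Fix a light copy and drop the index $j$. Let $R\subseteq[n]$ be its unsampled vertices, and define the *candidates*
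$$C:=\{v\in R:\ \text{no sampled marked vertex points to }v\}.$$
We claim that, given all observed examples, $M\cap R$ is uniform among the subsets of $C$ of size $q':=q-|M\setminus R|$.

The observed bits determine $M\setminus R$. A choice of $M\cap R$ is compatible with the observed out-neighborhoods exactly when it is a $q'$-element subset of $C$. For any such choice, the observation fixes the coin of every oriented pair in $[n]$ with a sampled endpoint, and no other coin. The number of these pairs is
$$\binom n2-\binom{|R|}2-\binom q2+\binom{q'}2,$$
which is the same for every compatible choice. The values of $\nu$ and the other copies are independent of $M$. All compatible choices therefore have the same likelihood, which proves the claim.

**Step 3: counting errors.** Let $G\subseteq[n]$ be the set of vertices in this copy on which the learner outputs $1$. Both $C$ and $G$ are determined by the observations. We bound the probabilities of four events.

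1. *$|M\cap R|<q/4$.* Since $|R|\ge n/2$, Hoeffding's inequality for sampling without replacement bounds the probability by $e^{-q/8}$.
2. *$|C|<\sqrt n/8$.* Given $M$, each of the at least $n/4$ vertices of $R\setminus M$ lies in $C$ independently with probability at least $2^{-q}\ge n^{-1/2}$. The Chernoff bound gives probability at most $e^{-\sqrt n/32}$.
3. *$|C|\ge\sqrt n/8$, $|G|\le2q$, and $G$ meets $M\cap R$.* By Step 2 and a union bound, the probability is at most $16q^2/\sqrt n$.
4. *The learner outputs the correct tag at some vertex of $M\cap R$.* The unobserved values of $\nu$ are independent of $M$ and of the observations, so the probability is at most $q/n$.

For large $n$, these bounds sum to at most $1/10$. Suppose none of the events occurs. If $|G|>2q$, the learner errs on at least $q$ unmarked vertices. Otherwise it errs on all of $M\cap R$. In both cases it makes at least $q/4$ errors in this copy.

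By Markov's inequality, with probability at least $4/5$, at least half of the light copies contain $q/4$ or more errors each. Then
$$\operatorname{err}(f)\ge\frac{(3d/8)(q/4)}{dn}=\frac{3q}{32n}.$$
Now take $n=\lfloor\log_2(1/\epsilon)/(33\epsilon)\rfloor$. For sufficiently small $\epsilon$, we have $n\ge1/\epsilon$ and $q\ge\frac13\log_2(1/\epsilon)$, so the right side exceeds $\epsilon$. Removing the conditioning and averaging, we find a fixed target on which the learner fails with probability at least $4/5$. Therefore
$$m_{\mathcal H_d}(\epsilon,\delta)>dn/8=\Omega\big(d\ln(1/\epsilon)/\epsilon\big).\tag{7}$$

**Step 4: the confidence term.** Take two targets with the same arcs. The first has no marked vertices. The second marks only $(1,2)$ and changes $\nu$ only there. They agree at $(1,1)$ and have disjoint correct sets at $(1,2)$. Give these two inputs probabilities $1-2\epsilon$ and $2\epsilon$.

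With probability $(1-2\epsilon)^m$, the sample misses $(1,2)$. On this event, the output has the same distribution under both targets and has error at least $2\epsilon$ for at least one of them. Hence $(1-2\epsilon)^m\le2\delta$, which gives $m\ge\ln(1/\delta)/(8\epsilon)$ for $\epsilon,\delta\le1/4$. Together with (7), this proves the theorem. ∎

**Remark.** For $\ell=1$, every learnable class has a rule whose total leave-one-out loss is bounded independently of $n$ (Pabbaraju, 2026). The class $\mathcal H_1$ is learnable and has no such rule. Indeed, $\mathrm{WLC}(0,S)$ with finite $S$ would imply the rate $1/\epsilon$, by Step 3 of the proof in Appendix B.

### 3.3. Finite Label Spaces

The tags used in Theorem 7 grow longer as $\epsilon$ decreases. The next theorem shows that this is necessary.

**Theorem 8 (Finite Label Spaces).** *If $|\mathcal Y|=k$ with $2\le k<\infty$ and $\mathcal H$ has finite packed dimension $p$, then*
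$$m_{\mathcal H}(\epsilon,\delta)=O_{\ell,\gamma}\Big(\frac{(p+1)\ln k+\ln(1/\delta)}{\epsilon}\Big).$$

We outline the argument here and prove it in Appendix B. Hashing the labels to an alphabet of constant size preserves half of the conflict blocks. On such an alphabet, a large value of $\sum_ic_i$ forces a large shattered set. A counting argument bounds the size of this set by $O_{\ell,\gamma}((p+1)\ln k)$. Lemma 3 then gives a weak learner with $\beta=0$, for which a single round suffices.

## 4. CONCLUSION

We determined the worst-case sample complexity of realizable learning from sets of correct answers in terms of the packed dimension. For every fixed $\ell\ge2$, it is $\Theta((p\log(1/\epsilon)+\log(1/\delta))/\epsilon)$. The factor $\log(1/\epsilon)$ can be necessary as $\epsilon\to0$ only when there are both several correct answers and infinitely many labels.

Two quantitative questions remain. The first is the optimal dependence on $\ell$, which we treated as a constant. The second is the optimal dependence on $k$. The hard instances of Theorem 7 use at most $2+n2^n$ labels on the support of $P$, so the factor $\ln k$ in Theorem 8 cannot be replaced by $o(\ln\ln k)$. We do not know where between these two the truth lies.

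## Appendix A. PROOF OF LEMMA 3

*Proof.* (a) Fix distinct inputs $x_1,\dots,x_n$, listed in a fixed order of $\mathcal X$, and let $V$ be their set of patterns. We need a distribution $\pi_{i,u}$ for each $i$ and each pattern $u$ on the other inputs, such that
$$\sum_{i=1}^n\big(1-\pi_{i,v_{-i}}[v_i]\big)\le\beta n+S\qquad\text{for all }v\in V.\tag{8}$$
These distributions, over all finite sets of inputs, define $W$.

First replace $V$ by a finite subset, so that only finitely many labels matter. By the minimax theorem, it suffices to satisfy (8) in expectation under each distribution on this subset. By continuity, we may assume that the distribution is rational, and hence uniform on the entries of a list $\Lambda$.

At $x_i$, remove disjoint conflict blocks covering a fraction $c_i(\Lambda)$ of the entries. No further block remains. By the Helly property, the remaining entries with any given value of $v_{-i}$ share a label at $x_i$. Predicting that label gives expected loss at most $c_i(\Lambda)$. Summing over $i$ proves the finite case.

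For general $V$, allow each $\pi_{i,u}$ to have total mass at most one. The space of choices is compact in the product topology. Each constraint in (8) is closed, since it involves finitely many coordinates. Every finite collection of constraints is feasible, so all of them can be satisfied together. Finally, put any missing mass on an arbitrary label.

(b) The weak learner makes the same prediction at $x_i$ for all entries of a conflict block. Every label is wrong for at least one of these entries, so their losses sum to at least one. There are at least $c_i(\Lambda)|\Lambda|/(\ell+1)$ disjoint blocks at $x_i$. Averaging (1) over the entries of $\Lambda$ proves the claim.

(c) Let $I:=\{i:c_i(\Lambda)\ge\gamma\}$. Restricting the list to the inputs indexed by $I$ preserves all conflict blocks at those inputs, so $|I|\le p$. Hence $\sum_ic_i(\Lambda)\le p+\gamma n$. ∎

## Appendix B. COMPLETE PROOF OF THEOREM 8

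For a finite set $\mathcal A$ with $|\mathcal A|\ge2$, a *line* in $\mathcal A^n$ is a set of $|\mathcal A|$ points that agree outside one coordinate. The first lemma follows the induction of Haussler et al. (1994) for the density of one-inclusion graphs.

**Lemma 9.** *If $U\subseteq\mathcal A^n$ does not project onto $\mathcal A^{D+1}$ on any $D+1$ coordinates, then $U$ contains at most $D|U|$ lines.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $a:=|\mathcal A|$. For $j\in[a]$, let $U_j\subseteq\mathcal A^{n-1}$ consist of the points with at least $j$ extensions in $U$. Then $\sum_j|U_j|=|U|$.

There are $|U_a|$ lines of $U$ in the last direction. A line of $\mathcal A^{n-1}$ that is the projection of $j$ lines of $U$ lies in each of $U_1,\dots,U_j$. Every $U_j$ satisfies the assumption with $D$. Moreover, $U_a$ is either empty or satisfies it with $D-1$. The number of lines in $U$ is therefore at most
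$$|U_a|+(D-1)|U_a|+D\sum_{j<a}|U_j|=D|U|.\qquad∎$$

A *conflict family* is a collection $\mathcal A$ of at most $\ell+1$ nonempty label sets, each of size at most $\ell$, with no common label. A set $I$ of inputs is *shattered* if, for some conflict family $\mathcal A$, every element of $\mathcal A^I$ is a pattern on $I$.

**Lemma 10.** *If a class has label space $[Q]$ and shatters no set of more than $D$ inputs, then some weak learner satisfies $\mathrm{WLC}(0,\,2^{2^Q}D)$.*

*Proof.* Fix a conflict family $\mathcal A$ and a finite set $J$ of inputs. Let $V\subseteq\mathcal A^J$ be the set of patterns on $J$ whose values all lie in $\mathcal A$. By Lemma 9, any collection of lines contained in $V$ has size at most $D$ times the size of its union. Hall's theorem therefore assigns each such line to one of its points, with no point receiving more than $D$ lines. Assign every other line of $\mathcal A^J$ to one of its points outside $V$. Fix these assignments for all $\mathcal A$ and $J$.

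Given a training set and a new input $x$, do the following for each $\mathcal A$. Let $J$ consist of $x$ and the training inputs whose sets lie in $\mathcal A$. Their sets determine a line of $\mathcal A^J$ in direction $x$. *Reject* the $x$-coordinate of the point assigned to this line.

Every conflict family rejects one of its own members. By the Helly property, the unrejected nonempty sets of size at most $\ell$ have a common label, and we predict it. An error can occur only if the true set is rejected by some $\mathcal A$ that contains it.

In a realizable sequence with distinct inputs, all test examples whose sets lie in $\mathcal A$ give the same $J$ and the same true point of $V$. At most $D$ of them are thus rejected by $\mathcal A$. There are at most $2^{2^Q}$ conflict families, which proves the lemma. ∎

*Proof of Theorem 8.* **Step 1: hashing.** Fix a list $\Lambda$ on $x_1,\dots,x_n$, and let $Q:=\ell^2(\ell+1)^2$. A conflict block at $x_i$ involves at most $\ell(\ell+1)$ labels there. A uniformly random map $\mathcal Y\to[Q]$ is injective on these labels with probability at least $1/2$, and in that case the hashed block is still a conflict block. We can therefore choose maps $\rho_i:\mathcal Y\to[Q]$ such that the hashed list $\Lambda'$, with entries $(\rho_i(v_i))_{i\in[n]}$, has $c_i(\Lambda')\ge c_i(\Lambda)/2$ for every $i$.

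View $\Lambda'$ as a class on $x_1,\dots,x_n$. Let $I$ index a largest set that it shatters, let $\mathcal A$ be the corresponding conflict family, and put $D:=|I|$. Lemmas 10 and 3(b) give
$$\sum_ic_i(\Lambda)\le2(\ell+1)2^{2^Q}D.\tag{9}$$

**Step 2: bounding $D$.** We use a counting argument in the spirit of Ben-David et al. (1995). Let $t:=\lceil(p+1)/\eta\rceil$. We show that $D=O_{\ell,\gamma}(t\ln k)$, and may assume $D\ge t$. Let $W$ be the learner for $\mathcal H$ given by Lemma 3(a) and (c).

For each $a\in\mathcal A^I$, choose $h_a\in\mathcal H$ whose pattern on $I$ hashes to $a$. Draw $t+1$ inputs independently and uniformly from $I$, and label them by $h_a$. By exchangeability and (1), the expected loss of $W$ on the last input, given the others, is at most
$$\gamma+\frac p{t+1}\le\theta-4\eta.$$
Hence some set $Z$ of at most $t$ examples gives $W(Z,\cdot)$ average loss at most $\theta-4\eta$ on $I$ against $h_a$. Over all $a$, there are at most $(eD/t)^tk^{\ell t}$ possible sets $Z$.

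Now fix $Z$ and draw $a$ uniformly from $\mathcal A^I$. The variables
$$1-W(Z,x_i)\big[\rho_i^{-1}(a_i)\big],\qquad i\in I,$$
are independent and lie in $[0,1]$. Each has mean at least $1/|\mathcal A|\ge\theta$, because $\mathcal A$ has no common label. Each is also at most the loss against $h_a$ at $x_i$, because $h_a(x_i)\subseteq\rho_i^{-1}(a_i)$. By Hoeffding's inequality, a fixed $Z$ works for at most an $e^{-32\eta^2D}$ fraction of the choices of $a$.

Every $a$ is served by some $Z$, so
$$32\eta^2\frac Dt\le\ln\frac{eD}t+\ell\ln k.$$
This gives $D=O_{\ell,\gamma}((p+1)\ln k)$. By (9) and Lemma 3(a), some weak learner for $\mathcal H$ satisfies $\mathrm{WLC}(0,S)$ with $S=O_{\ell,\gamma}((p+1)\ln k)$.

**Step 3: confidence.** Run one round of Algorithm 1 with this learner, accepting every example, and let $g$ be the resulting map. Repeat the proof of Lemma 4 with
$$Y_t:=L_t(x_t),\qquad D_t:=\tfrac12\,\mathbb E_{x\sim P}L_t(x).$$
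In place of (3), use $e^u\le1+2u$ and $e^{-u}\le1-u/2$ for $u\in[0,1]$. Then (4) holds unchanged, and (5) holds with right side $e^{2S}$. The Cauchy–Schwarz inequality gives
$$\mathbb E\exp\Big(\frac b4\,\mathbb E_{x\sim P}L(g,x)\Big)\le e^S.$$
By Markov's inequality and (2) with $N=1$, with probability at least $1-\delta$,
$$\operatorname{err}(f)\le(\ell+1)\,\mathbb E_{x\sim P}L(g,x)\le\frac{4(\ell+1)\big(S+\ln(1/\delta)\big)}b.$$
Choosing $b$ so that the right side is at most $\epsilon$ proves the theorem. ∎
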